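\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newcommand{\BB}{\mathbb B}\newcommand{\W}{\mathbb W}\newcommand{\MW}{\overline{\mathbb W}}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}\newcommand{\F}{\mathscr F}
\newcommand{\RR}{\mathscr R_{\mathbb B}}\newcommand{\vv}{\varepsilon}
\newcommand{\e}{\mathrm e}\newcommand{\dd}{\mathrm d}

\title{\bf Max-Sliced Wasserstein Convergence for Empirical Measures of Markov Processes: a Dichotomy on Superreflexive Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
We ask on which separable Banach spaces $\BB$ the empirical measures of stationary, exponentially ergodic Markov processes converge at a dimension-free rate in the max-sliced Wasserstein distance. For superreflexive $\BB$, this happens if and only if every spectral gap of a finite reversible chain extends, with a uniform constant, to $\BB$-valued functions. If this property fails, the worst mean error for processes in the unit ball is at least $1$ at all times. If it holds and $\BB$ is $r$-uniformly smooth, the worst mean error is at most $t^{-(1-1/r)+o(1)}$. In particular, on every infinite-dimensional separable Banach lattice the optimal exponent is the same as for independent samples. The upper bound extends to the $p$-th power of the distance of order $p$, under a moment of order larger than $rp$. It rests on a uniform ratio bound for Markov chains in Banach spaces, and is applied to the stochastic Allen--Cahn equation on $C([0,1])$.
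\end{abstract}

\section{Introduction}

Empirical measures converge slowly in Wasserstein distance when the dimension is large, while each one-dimensional projection converges at a rate which does not see the dimension. We ask on which Banach spaces one trajectory of a Markov process approximates \emph{all} projections of its invariant measure at once. We begin with what is known for averaged and for maximal slicing, and then describe the answer.

Let $(\BB,\|\cdot\|)$ be a separable real Banach space and $\mathbb S$ the unit sphere of $\BB^*$. For a probability measure $\mu$ on $\BB$, write $\mu^\theta:=\mu\circ\theta^{-1}$ and $M_s(\mu):=\mu(\|\cdot\|^s)$. With $\W_p$ the $p$-Wasserstein distance on $\mathbb R$, and $\lambda$ a probability measure on $\mathbb S$, the sliced and the max-sliced distances are
$$\W_{p,\lambda}(\nu,\mu):=\bigg(\int_{\mathbb S}\W_p(\nu^\theta,\mu^\theta)^p\,\lambda(\dd\theta)\bigg)^{\frac1p},\qquad
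\MW_p(\nu,\mu):=\sup_{\theta\in\mathbb S}\W_p(\nu^\theta,\mu^\theta).$$
For a jointly measurable Markov process $X_t$ on $\BB$ with invariant probability measure $\mu$, let
$$\mu_t:=\frac1t\int_0^t\delta_{X_u}\,\dd u,\qquad \tilde\mu_n:=\frac1n\sum_{i=1}^n\delta_{X_i},$$
and let $\E^\mu$ denote expectation for the stationary process.

Wang \cite{W} proved that $L^2$-exponential ergodicity and a moment of order $s>2p$ imply
\begin{equation}\label{WA}
\sup_\lambda\,\E^\mu\big[\W_{p,\lambda}(\mu_t,\mu)^{2p}\big]\le \frac Ct .
\end{equation}
The geometry of $\BB$ plays no role in \eqref{WA}, because the directions are fixed before the trajectory is seen. Passing to $\MW_p$ amounts to moving the supremum inside the expectation. It is pointed out in \cite{W} that the uniform ratio bounds used for this purpose by Han, Rush and Wiesel \cite{HRW} in the independent case are missing for Markov processes.

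For the empirical measure $\hat\mu_n$ of i.i.d.\ samples, the relevant geometry is the Rademacher type. By Boedihardjo \cite[Theorems 1.1 and 1.2]{Bo}, if $\mu$ is carried by the unit ball, then
\begin{equation}\label{BO}
\E\big[\MW_1(\hat\mu_n,\mu)\big]\le
\begin{cases} Cn^{-\frac12}, &\text{if $\BB$ is a Hilbert space},\\
Cn^{-(1-\frac1r)}+Cn^{-\frac12}\sqrt{\log n}, &\text{if $\BB$ has type } r\in(1,2].\end{cases}
\end{equation}
The proof starts from symmetrization, which needs independence. Coupling a trajectory with independent blocks gives no uniform bound either. Indeed, the random walk on a large expander has a fixed spectral gap, but its transition probabilities stay almost singular to $\mu$ for an arbitrarily long time.

We show that this obstacle can be identified exactly. Let $\BB$ be $r$-uniformly smooth for some $r\in(1,2]$; up to renorming, this covers all superreflexive spaces. Let $\RR(t)$ be the largest value of $\E^\mu[\MW_1(\mu_t,\mu)]$ over exponentially ergodic processes in the unit ball, with both ergodicity constants equal to $1$. Then
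\begin{equation}\label{DI}
\text{either}\quad \RR(t)\le t^{-(1-\frac1r)}\e^{C(\log t)^{2/3}}\ \ (t\ge2),\qquad\text{or}\quad \RR(t)\ge1\ \ (t>0).
\end{equation}
The first case occurs precisely when scalar Poincar\'e inequalities extend to $\BB$-valued functions, which is condition $(P)$ below. So, as soon as there is any uniform rate, the exponent in \eqref{BO} is reached. The upper bound needs neither reversibility nor an $L^2$-spectral gap.

Condition $(P)$ comes from the study of expanders in Banach spaces, see Matou\v sek \cite{Ma}, Ozawa \cite{Oz}, Pisier \cite{P10} and Mendel--Naor \cite{MN}. The closest earlier results for Markov chains concern barycenters, that is, linear test functions. Naor, Rao and Regev \cite{NRR} obtained dimension-free estimates for ergodic averages in $L^b$, $b\ge2$, and asked in their Remark 5 what a Banach space must satisfy for such estimates. See also \cite{Rao}, and \cite[Section 6]{MN} for the link between Poincar\'e inequalities and vector-valued norms of Markov operators. These linear estimates do not directly control $\MW_1$. Already the test functions $|\theta(\cdot)|$ lead to sums $\sum_i\pm X_i$ whose signs depend on the whole trajectory.

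To handle such sums we prove that, under $(P)$, large deviation bounds in fixed directions extend to directions chosen from the distant past. An induction on time scales then gives a ratio bound for moments, uniform in the direction. For independent vectors, estimates of this kind are due to Rudelson \cite{Ru} and Gu\'edon--Rudelson \cite{GR}. For expander walks in Euclidean space, a counterpart is the matrix Chernoff bound of \cite{GLSS}.

Section 2 states the main results and proves the lower bounds. Section 3 treats directions chosen from the past, and Section 4 the ratio bound. The convergence rate is derived in Section 5 and applied to SPDEs in Section 6.

\section{Dimension-free convergence rate on Banach space}

Let $P_t$ be the semigroup of $X_t$. We use the following form of exponential ergodicity. It is implied by exponential decay of $\|P_t-\mu\|_{L^2(\mu)}$, or of $\|P_t-\mu\|_{L^\infty(\mu)\to L^2(\mu)}$.

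\begin{enumerate}
\item[$(A)$] There are constants $c_0\ge1$ and $\kappa_0>0$ such that
$$\|P_t-\mu\|_{L^\infty(\mu)\to L^1(\mu)}\le c_0\e^{-\kappa_0t},\qquad t\ge0.$$
\end{enumerate}
We put $\tau:=(1+\log c_0)/\kappa_0$. A stationary reversible chain $(Y_i)$ on a finite set has \emph{gap at least $\gamma$} if $2\gamma\,{\rm Var}\,g(Y_0)\le\E|g(Y_1)-g(Y_0)|^2$ for all real functions $g$. The two conditions on the space are as follows, where $r\in(1,2]$.

\begin{enumerate}
\item[$(B_r)$] For some equivalent norm and some constant $K$,
$$\|x+y\|^r+\|x-y\|^r\le2\|x\|^r+K\|y\|^r,\qquad x,y\in\BB.$$
\item[$(P)$] For every $\gamma>0$ there is $C_\gamma<\infty$ such that, for every such chain with gap at least $\gamma$ and every $\BB$-valued function $f$,
$$\E\|f(Y_0)-\E f(Y_0)\|^2\le C_\gamma\,\E\|f(Y_1)-f(Y_0)\|^2.$$
\end{enumerate}
By Pisier's renorming theorem \cite{P75}, $\BB$ is superreflexive if and only if $(B_r)$ holds for some $r$.

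\begin{thm}\label{T1} Let $\BB$ be a separable Banach space.
\begin{enumerate}
\item[$(1)$] Assume $(B_r)$ and $(P)$, and let $p\ge1$, $s>rp$. There is $C=C(\BB,r,p,s)$ such that, with
$$\Psi(u):=u^{-(1-\frac1r)}\exp\big[C(\log u)^{\frac23}\big],$$
every Markov process satisfying $(A)$ and $M_s(\mu)<\infty$ obeys
\begin{align*}
&\E^\mu\big[\MW_p(\mu_t,\mu)^p\big]\le M_s(\mu)^{\frac ps}\,\Psi(t/\tau),&& t\ge2\tau,\\
&\E^\mu\big[\MW_p(\tilde\mu_n,\mu)^p\big]\le M_s(\mu)^{\frac ps}\,\Psi(n/\lceil\tau\rceil),&& n\ge2\lceil\tau\rceil.
\end{align*}
The same holds when $X_t$ is a Borel function of a stationary Markov process on a Polish space which satisfies $(A)$, with $\mu$ the law of $X_0$.
\item[$(2)$] If $(P)$ fails, then for any $t,\vv>0$ there is a reversible Markov process on a finite subset of the unit ball such that $\|P_u-\mu\|_{L^2(\mu)}\le\e^{-u}$ for all $u\ge0$, and
$$\E^\mu\big[\MW_1(\mu_t,\mu)\big]\ge1-\vv.$$
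\end{enumerate}
\end{thm}

Let $\RR(t)$ be the supremum of $\E^\mu[\MW_1(\mu_t,\mu)]$ over Markov processes in the closed unit ball which satisfy $(A)$ with $c_0=\kappa_0=1$. Let $r_\BB\in[1,2]$ be the supremum of the Rademacher types of $\BB$.

\begin{cor}\label{C1} Let $\BB$ be a separable Banach space.
\begin{enumerate}
\item[$(1)$] Under $(B_r)$ the alternative \eqref{DI} holds, and its first case is equivalent to $(P)$.
\item[$(2)$] Let $\dim\BB=\infty$. Suppose that $r_\BB=1$, or that $(P)$ holds together with $(B_r)$ for all $r\in(1,r_\BB)$. Then
\begin{equation}\label{EX}
\lim_{t\to\infty}\frac{\log\RR(t)}{\log t}=-\Big(1-\frac1{r_\BB}\Big).
\end{equation}
In particular, \eqref{EX} holds for all infinite-dimensional separable Banach lattices, and for the Schatten classes $S_b$, $1<b<\infty$.
\end{enumerate}
\end{cor}

\paragraph{Remark 2.1.}
(a) For $L^b([0,1])$ and $S_b$ we have $r_\BB=b\wedge2$. So the rate is $t^{-1/2+o(1)}$ for $2\le b<\infty$, and $t^{-(1-1/b)+o(1)}$ for $1<b<2$.

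(b) We do not know whether the factor $\exp[C(\log u)^{2/3}]$ can be removed. Property $(P)$ and nontrivial type are necessary for $\RR(t)\to0$ in every Banach space, but we do not decide whether they suffice without superreflexivity.

(c) Whether $(B_r)$ forces $(P)$ is a version of the question in \cite{MN,P10} whether every expander is an expander for all uniformly convex spaces. See \cite{SR} for a recent construction of a superreflexive space related to this question. We do not address it, and our results do not depend on the answer.

\medskip
Theorem \ref{T1}(1) is proved in Sections 3--5. For the other assertions we need the following lemma, whose argument is known, see \cite{Oz,Mi}.

\begin{lem}\label{L0} Let $E$ and $E'$ be Banach spaces.
\begin{enumerate}
\item[$(1)$] If $E$ fails $(P)$, there are $\gamma>0$, chains $Y=Y^{(n)}$ with gap at least $\gamma$, and maps $f_n$ into the unit sphere of $E$ such that
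$$\E\|f_n(Y_1)-f_n(Y_0)\|^2\to0,\qquad \E f_n(Y_0)\to0.$$
\item[$(2)$] If the unit spheres of $E$ and $E'$ are uniformly homeomorphic and $E'$ has $(P)$, then $E$ has $(P)$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) For some $\gamma$ there are chains with gap at least $\gamma$ and centered maps $g_n$ with $\E\|g_n(Y_0)\|^2=1$ and $\E\|g_n(Y_1)-g_n(Y_0)\|^2\to0$. The scalar gap, applied to $\|g_n\|$, gives $\|g_n(Y_0)\|\to1$ in $L^2$. Let $f_n:=g_n/\|g_n\|$, taking any unit vector where $g_n=0$. Then $\|f_n-g_n\|=|1-\|g_n\||\to0$ in $L^2$, which proves the claim.

(2) Suppose $E$ fails $(P)$. Take $f_n$ from (1), and let $h$ be the homeomorphism. Then $\E\|hf_n(Y_1)-hf_n(Y_0)\|^2\to0$. If $Y_0'$ is an independent copy of $Y_0$, property $(P)$ of $E'$ yields $hf_n(Y_0)-hf_n(Y_0')\to0$ in probability. Hence $\E\|f_n(Y_0)-f_n(Y_0')\|\to0$. But this expectation is at least $1-\|\E f_n(Y_0)\|\to1$.
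\end{proof}

Hilbert spaces have $(P)$, by summing over coordinates. By Lemma \ref{L0}(2), so do separable Banach lattices of finite cotype and the classes $S_b$, $1<b<\infty$. Indeed, their spheres are uniformly homeomorphic to a Hilbert sphere, see \cite[Chapter 9]{BeL} and \cite{Ray}.

\begin{proof}[Proof of Theorem $\ref{T1}(2)$]
Take $f_n$ from Lemma \ref{L0}(1), and move its values by at most $1/n$ inside the unit ball to make it injective. Let $X_u:=f_n(Y_{\Pi_u})$, where $\Pi$ is an independent Poisson process of rate $1/\gamma$. This is a reversible Markov process with $\|P_u-\mu\|_{L^2(\mu)}\le\e^{-u}$. Since $\MW_1$ dominates the distance between barycenters,
$$\E^\mu\big[\MW_1(\mu_t,\mu)\big]\ge\E\|X_0\|-\|\E X_0\|-\frac t\gamma\,\E\|f_n(Y_1)-f_n(Y_0)\|.$$
The right side tends to $1$ as $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary $\ref{C1}$]
Assertion (1) follows from Theorem \ref{T1}. So does the upper bound in \eqref{EX}, except for $r_\BB=1$, where we use $\RR\le2$.

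By the Maurey--Pisier theorem \cite{MP}, for each $d$ there are $e_1,\dots,e_d$ in the unit ball with $\|\sum_i z_ie_i\|\ge\frac12(\sum_i|z_i|^{r_\BB})^{1/r_\BB}$ for all $z\in\mathbb R^d$. Let $X_u$ be resampled uniformly from $\{\pm e_i\}$ at rate $1$. It satisfies $(A)$ with $c_0=\kappa_0=1$, and $\mu$ is centered. The resampling times cut $[0,t]$ into $1+t$ intervals on average. As $d\to\infty$, these carry distinct indices $i$ with probability tending to $1$. H\"older's and Jensen's inequalities, applied to the barycenter of $\mu_t$, give
$$\RR(t)\ge\tfrac12(1+t)^{-(1-1/r_\BB)}.$$

Finally, a lattice with $r_\BB>1$ has finite cotype, and satisfies $(B_r)$ for all $r<r_\BB$ by \cite[Section 1.f]{LT}. The class $S_b$ satisfies $(B_{b\wedge2})$ by \cite{BCL}, and contains $\ell_b$.
\end{proof}

\section{Directions chosen from the past}

In Sections 3--5 we assume $(B_r)$ and $(P)$. We use the norm provided by $(B_r)$, which changes $\MW_p$ and $M_s$ by bounded factors only. We put
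$$q:=\frac r{r-1}\in[2,\infty).$$
Unless stated otherwise, positive constants $c,C$ depend only on $\BB$ and $r$, and may change from line to line.

We shall need norms on $\BB^*$ which depend on the invariant measure. Call $E$ \emph{admissible} if it is isometric to a separable closed subspace of $\BB^*\oplus_qL^q(\nu)$ for some measure $\nu$. Write $B_E$ for its closed unit ball, and $\theta(x)$ for the pairing of $\theta\in E$ with $x\in E^*$. By the duality of smoothness and convexity \cite{BCL} and Clarkson's inequality,
\begin{equation}\label{UC}
\Big\|\frac{\theta+\theta'}2\Big\|^q+c\|\theta-\theta'\|^q\le\frac{\|\theta\|^q+\|\theta'\|^q}2,\qquad\theta,\theta'\in E.
\end{equation}
By duality again, $E^*$ satisfies the inequality in $(B_r)$ with a uniform constant. Let $J(x)\in B_E$ be the norming functional of $x\in E^*$, with $J(0):=0$; the map $J$ is Borel. Bounding $\|x-y\|^r$ from below by its tangent at $x$, we get
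\begin{equation}\label{US}
\|x+y\|^r\le\|x\|^r+r\|x\|^{r-1}J(x)(y)+C\|y\|^r,\qquad x,y\in E^*.
\end{equation}

Moreover, \emph{all admissible spaces have $(P)$ with the same constants}. Indeed, $\BB$ has an equivalent norm which is both uniformly convex and uniformly smooth, see \cite[Appendix A]{BeL}. For this norm the duality map is a uniform homeomorphism of spheres, so $\BB^*$ has $(P)$ by Lemma \ref{L0}(2). The space $L^q([0,1])$ has $(P)$ and contains every separable subspace of $L^q(\nu)$ isometrically. Finally, $(P)$ passes to sums of two spaces and to subspaces.

Let $(Y_i)_{i\in\mathbb Z}$ now be a stationary Markov chain on a Polish space. Put $\F_j:=\sigma(Y_i:i\le j)$ and $\F^j:=\sigma(Y_i:i\ge j)$, and assume that
\begin{equation}\label{MIX}
|\PP(G\cap G')-\PP(G)\PP(G')|\le\e^{-j},\qquad G\in\F_i,\ G'\in\F^{i+j},\ j\ge1.
\end{equation}
The main result of this section is the following.

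\begin{prp}\label{P1} There is a constant $C$ with the following property. Let $E$ be admissible, $a,\beta\in(0,\frac12]$, $D:=\exp[C(\log a)^2]$, and let $n\ge D\log\frac1\beta$ be an integer. If an $\F^n$-measurable random vector $\eta\in B_{E^*}$ satisfies
\begin{equation}\label{FIX}
\sup_{\theta\in B_E}\PP\big(\theta(\eta)>a/2\big)\le\beta^D,
\end{equation}
then $\PP(\xi(\eta)>a)\le\beta$ for every $\F_0$-measurable random vector $\xi\in B_E$.
\end{prp}

The proof uses two lemmas. The first is an entropy bound for convergence in measure. It is obtained by the mistake-counting argument of the perceptron algorithm, used for covering numbers in \cite{Z}.

\begin{lem}\label{L1} Let $E$ be admissible and $\vv,\beta\in(0,\frac12]$. There is an integer $L\le(\vv\beta)^{-C\vv^{-q}}$ such that every probability measure $\nu$ on $B_{E^*}$ admits points $\zeta_1,\dots,\zeta_L\in B_E$, depending measurably on $\nu$, with
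$$\min_{l\le L}\nu\big(|\theta-\zeta_l|>\vv\big)\le\beta,\qquad\theta\in B_E.$$
\end{lem}

\begin{proof}
(a) Fix $x_1,\dots,x_M\in B_{E^*}$ and $\theta\in B_E$. Start from $\theta_0:=0$ and $K_0:=E$. If $\max_i|(\theta-\theta_k)(x_i)|>\vv/2$, choose $y\in\{\pm x_i\}$ and $z\in\frac\vv4\mathbb Z$ with $\theta_k(y)+\frac\vv4\le z\le\theta(y)$. Let $\theta_{k+1}$ be the point of least norm in
$$K_{k+1}:=K_k\cap\{\theta':\theta'(y)\ge z\}.$$
As $\theta\in K_{k+1}$, all these points lie in $B_E$, and $|z|\le1$. We have $\|\theta_{k+1}-\theta_k\|\ge\vv/4$, and the midpoint of $\theta_k,\theta_{k+1}$ lies in $K_k$. So \eqref{UC} gives $\|\theta_{k+1}\|^q\ge\|\theta_k\|^q+c\vv^q$.

The procedure thus stops within $C\vv^{-q}$ steps, and its last point is determined by the chosen pairs $(y,z)$. Hence $B_E$ is covered by $(CM/\vv)^{C\vv^{-q}}$ balls of radius $\vv/2$ for the seminorm $\max_i|\theta(x_i)|$.

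(b) Call $\theta,\theta'$ separated if $\nu(|\theta-\theta'|>\vv)>\beta$. Take $L'\ge2$ pairwise separated points of $B_E$, and $M:=\lceil2\beta^{-1}\log L'\rceil$ independent samples from $\nu$. Since $\binom{L'}2\e^{-\beta M}<1$, with positive probability each pair differs by more than $\vv$ at some sample. By (a),
$$\log L'\le C\vv^{-q}\log\frac{C\log L'}{\vv\beta},\qquad\text{so that}\qquad \log L'\le C\vv^{-q}\log\frac1{\vv\beta}.$$

Now run through a fixed dense sequence of $B_E$, keep each point which is separated from all those already kept, and complete the list with zeros. This selection is measurable in $\nu$. The assertion holds for $\theta$ in the dense sequence, and extends to $B_E$ by Fatou's lemma because the list is finite.
\end{proof}

The second lemma is the only place where $(P)$ enters the upper bound. We find an expander inside a weighted graph by maximizing a density, in the manner of Koml\'os and Szemer\'edi \cite{KS}.

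\begin{lem}\label{L2} There is $\rho\in(0,\frac18]$ such that the following holds for every admissible $E$ and $\beta\in(0,1]$. Let $\xi,\xi'\in B_E$ be random vectors with
$$\PP(\xi\in S,\ \xi'\in S')\le\PP(\xi\in S)\PP(\xi'\in S')+10^{-8}\beta^4$$
for all Borel sets $S,S'$. Let $G$ be any event with $\PP(G)\ge\beta$ on which $\|\xi-\xi'\|\le\rho$. Then for some deterministic $\theta_0\in B_E$,
$$\PP\big(G\cap\{\|\xi-\theta_0\|\le\tfrac14\}\big)\ge10^{-8}\beta^4.$$
\end{lem}

\begin{proof}
(a) Replace $\xi$ and $\xi'$ by finitely valued functions of themselves, with errors at most $\rho$ outside an event of probability $\beta/2$, and remove that event from $G$. Now $\PP(G)\ge\beta/2$ and $\|\xi-\xi'\|\le3\rho$ on $G$. It suffices to prove the assertion with radius $\frac18$.

Let $V$ be the disjoint union of the supports of $\xi$ and $\xi'$. We view it as a bipartite graph with edge weights $\PP(G,\xi=v,\xi'=v')$. For $S\subset V$, put
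$$|S|:=\PP(\xi\in S)+\PP(\xi'\in S),\qquad e(S):=\PP(G,\ \xi\in S,\ \xi'\in S).$$
With $u:=10^{-4}\beta^2$, the hypothesis gives $e(S)\le|S|^2+u^2$.

Call $S$ dense if $|S|\le4u$ and $e(S)\ge5u|S|$. A dense set satisfies $5u|S|\le4u|S|+u^2$, so $|S|\le u$. Let $S_0$ be a maximal dense set, possibly empty, and $V':=V\setminus S_0$. Then $e(V')\ge\beta/2-u\ge\beta/3$. Since $e$ is superadditive, maximality implies
\begin{equation}\label{SM}
e(S)<5u|S|\qquad\text{if }\ \emptyset\ne S\subset V',\ |S|\le2u.
\end{equation}

(b) Let $S$ maximize
$$R(S):=\frac{e(S)}{|S|\sqrt{|S|\vee u}}$$
among nonempty subsets of $V'$. Then $R(S)\ge R(V')\ge\beta/9$, while the sets in \eqref{SM} have $R<5\sqrt u=\beta/20$. Hence
\begin{equation}\label{ES}
|S|>2u,\qquad e(S)\ge\tfrac\beta9(2u)^{\frac32}\ge2\cdot10^{-8}\beta^4.
\end{equation}
Consider a partition $S=S_1\cup S_2$ with $z:=|S_1|/|S|\le\frac12$. As $|S_1|\vee u\le|S|/2$, maximality gives
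$$e(S_1)\le2^{-\frac12}z\,e(S),\qquad e(S_2)\le(1-z)e(S).$$
So the weight $w:=e(S)-e(S_1)-e(S_2)$ of the cut is at least $(\sqrt2-1)e(S_1)$. The sum of the degrees of $S_1$ in the graph induced on $S$ is therefore $2e(S_1)+w\le6w$. Thus the random walk on the non-isolated vertices of this graph has conductance at least $\frac16$. By Cheeger's inequality, it has gap at least $\frac1{72}$.

(c) Apply $(P)$ to the map sending a vertex to the corresponding point of $B_E$, and let $\theta_0$ be its stationary mean. The mean squared distance to $\theta_0$ is at most $C\rho^2$. Choose $\rho$ so small that the vertices farther than $\frac18$ from $\theta_0$ have stationary mass at most $\frac14$.

A vertex $v$ on the side of $\xi$ has stationary mass $\PP(G,\xi=v,\xi'\in S)/(2e(S))$, and this side has total mass $\frac12$. Hence $\PP(G,\|\xi-\theta_0\|\le\frac18)\ge e(S)/2$, and \eqref{ES} finishes the proof.
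\end{proof}

\begin{proof}[Proof of Proposition $\ref{P1}$]
The idea is to show that a direction which predicts $\eta$ can be improved by a fixed factor at a later time. This cannot go on for long, since $\xi(\eta)\le1$.

(a) By \eqref{UC}, fix $\delta\in(0,\frac14)$ such that $\|\frac{\theta+\theta'}2\|\le1-2\delta$ whenever $\theta,\theta'\in B_E$ and $\|\theta-\theta'\|>\rho$. For a large constant $C_1$, put
$$a_j:=(1+\delta)^ja,\qquad\omega:=C_1a^{-q-1},\qquad\beta_j:=\beta^{\omega^j}.$$
Let $T\le C\log\frac1a$ be the first index with $a_T\ge1$, and $h:=\lfloor n/T\rfloor$. We choose the constant in $D$ so that $D\ge2T\omega^T$. Then
\begin{equation}\label{HD}
\e^{-h}\le\beta_T,\qquad\beta^D\le\beta_T.
\end{equation}
Suppose the conclusion fails for $\xi_0:=\xi$. We construct $\F_{jh}$-measurable vectors $\xi_j\in B_E$ with
\begin{equation}\label{IND}
\PP\big(\xi_j(\eta)>a_j\big)\ge\beta_j,\qquad0\le j\le T.
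\end{equation}
For $j=T$ this is a contradiction.

(b) Let $\xi_j$ be given, with $j<T$. By the Markov property, the conditional law of $\eta$ given $\F_{(j+1)h}$ is a function of $Y_{(j+1)h}$. Apply Lemma \ref{L1} to this law with parameters $(\delta a,\beta_j/2)$. We obtain functions $\zeta_1,\dots,\zeta_L$ of $Y_{(j+1)h}$, and conditioning on $\F_{(j+1)h}$ gives
$$\PP\Big(\min_{l\le L}|\xi_j(\eta)-\zeta_l(\eta)|>\delta a\Big)\le\beta_j/2.$$
Put $\beta':=\beta_j/(4L)$. By \eqref{IND}, for some fixed $l$ the event
$$G:=\{\xi_j(\eta)>a_j,\ \zeta_l(\eta)>a_j-\delta a\}$$
has probability at least $2\beta'$. Moreover $\log\frac1{\beta'}\le Ca^{-q-1}\log\frac1{\beta_j}$, so for $C_1$ large enough,
\begin{equation}\label{BP}
10^{-8}\beta'^4\ge2\beta_{j+1}.
\end{equation}

(c) Suppose first that $\PP(G,\|\xi_j-\zeta_l\|>\rho)\ge\beta'$. Define
$$\xi_{j+1}:=\frac{\xi_j+\zeta_l}{2(1-2\delta)}\,1_{\{\|\xi_j-\zeta_l\|>\rho\}}\in B_E.$$
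On that event $\xi_{j+1}(\eta)>\frac{1-\delta}{1-2\delta}a_j\ge a_{j+1}$, so \eqref{IND} holds for $j+1$.

Otherwise $\PP(G,\|\xi_j-\zeta_l\|\le\rho)\ge\beta'$. By \eqref{MIX}, \eqref{HD} and \eqref{BP}, Lemma \ref{L2} applies to $\xi_j,\zeta_l$ and $\beta'$. It gives $\theta_0\in B_E$ with $\PP(G,\|\xi_j-\theta_0\|\le\frac14)\ge2\beta_{j+1}$. By \eqref{FIX} and \eqref{HD}, the part of this event where $\theta_0(\eta)\le a/2$ has probability at least $\beta_{j+1}$. On this part,
$$\xi_{j+1}:=4(\xi_j-\theta_0)1_{\{\|\xi_j-\theta_0\|\le1/4\}}\in B_E$$
satisfies $\xi_{j+1}(\eta)>2a_j\ge a_{j+1}$. So \eqref{IND} holds for $j+1$ in this case as well.
\end{proof}

\section{A uniform ratio bound for Markov chains}

Let $(Y_i)$ satisfy \eqref{MIX}, let $f$ be a Borel map into the unit ball of $\BB$, and put $x_i:=f(Y_i)$. For an integer $N\ge2$ write $\Lambda:=\log N$.

\begin{thm}\label{T2} Assume $(B_r)$, $(P)$ and \eqref{MIX}. Then
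$$Q_N:=\sup_{0\ne\theta\in\BB^*}\frac{\sum_{i=1}^N|\theta(x_i)|^q}{\|\theta\|^q+N\,\E|\theta(x_0)|^q}$$
satisfies $\E[Q_N]\le\exp[C\Lambda^{2/3}]$ for all $N\ge2$.
\end{thm}

We use the Bernstein inequality of Merlev\`ede, Peligrad and Rio \cite[Theorem 2]{MPR}. Under \eqref{MIX}, for a real function $g$ with $|g|\le M$ and for $n\ge2$, the sum $S_n:=\sum_{i=1}^n(g(Y_i)-\E g(Y_0))$ satisfies
$$\PP(|S_n|\ge z)\le2\exp\Big[-\frac{cz^2}{nv^2+M^2+zM(\log n)^2}\Big],\qquad z>0,$$
where $c$ is universal and $v^2:=\sum_{j\in\mathbb Z}|{\rm Cov}(g(Y_0),g(Y_j))|$. Each covariance is at most $\min\{\E g(Y_0)^2,\,4M^2\e^{-|j|}\}$ in absolute value. Splitting the sum at $|j|=\log n$, we obtain
\begin{equation}\label{BER}
\PP(|S_n|\ge z)\le2\exp\Big[-\frac{cz^2}{\Lambda^2\big(n\,\E g(Y_0)^2+M^2+zM\big)}\Big],\qquad2\le n\le N.
\end{equation}

\begin{proof}[Proof of Theorem $\ref{T2}$]
Since $Q_N\le N$, we may assume that $N$ is large. Let $E$ be $\BB^*$ with the norm $(\|\theta\|^q+N\E|\theta(x_0)|^q)^{1/q}$. This space is admissible, and in this proof all norms are those of $E$ and $E^*$. We have
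\begin{equation}\label{WK}
x_i\in B_{E^*},\qquad\E|\theta(x_0)|^q\le1/N\quad\text{for }\theta\in B_E.
\end{equation}
For a finite interval $I\subset\mathbb Z$, define
$$\mathcal N(I):=\max_{0\ne\sigma\in\{0,\pm1\}^I}|\sigma|^{-\frac1r}\Big\|\sum_{i\in I}\sigma_ix_i\Big\|,$$
where $|\sigma|$ is the number of nonzero entries of $\sigma$.

(a) \emph{Reduction to one step.} Let $k:=\lceil\exp(\Lambda^{1/3})\rceil$, and let $j_*\le\Lambda^{2/3}+1$ be the first integer with $(2k)^{j_*}\ge N$. Put
$$A_j:=C_3^{\,j}\exp\big[C_2\Lambda^{\frac23}\big],\qquad p_j:=\PP\big(\mathcal N([1,(2k)^j])>A_j\big),$$
so that $p_0=0$. We shall find $C_2,C_3$ such that
\begin{equation}\label{REC}
p_{j+1}\le2kp_j+N^{-4},\qquad j<j_*.
\end{equation}
As $(2k)^{j_*}\le N^2$, this gives $\mathcal N([1,N])\le A_{j_*}$ with probability at least $1-1/N$. On that event, for $\theta\in B_E$, the $m$-th largest of the numbers $|\theta(x_i)|$ is at most $A_{j_*}m^{-1/q}$. Hence $\E[Q_N]\le A_{j_*}^q(1+\Lambda)+1$, which proves the theorem.

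To prove \eqref{REC}, write $n:=(2k)^j\le N$ and $A:=A_j$, and cut $[1,2kn]$ into $2k$ blocks of length $n$. Let $I_1,\dots,I_k$ be the blocks of one parity, in increasing order. Let $D$ be the number in Proposition \ref{P1} for $a=1/k$. Since $D\le\exp[C\Lambda^{2/3}]$, for any prescribed $C_4$ we can choose $C_2$ so that
\begin{equation}\label{AL}
A^q\ge C_4Dk^{q+3}\Lambda^3.
\end{equation}
A signed sum of $m<A^q$ terms has norm at most $m\le Am^{1/r}$. So we fix an integer $m$ with $A^q\le m\le kn$. If $\mathcal N(I_l)\le A$, let
$$\mathcal S_l:=\Big\{A^{-1}m^{-\frac1r}\sum_{i\in I_l}\sigma_ix_i:\ \sigma\in\{0,\pm1\}^{I_l},\ |\sigma|\le m\Big\},$$
and otherwise let $\mathcal S_l:=\{0\}$. In both cases $\mathcal S_l\subset B_{E^*}$.

(b) \emph{Short lists.} We use Maurey's empirical method \cite{P81}. The set $\mathcal S_l$ lies in the convex hull of the $2n+1$ points $0$ and $\pm A^{-1}m^{1/q}x_i$, $i\in I_l$. Apply \eqref{US} to independent samples from a convex combination. It shows that every point of this hull is within $CA^{-1}(m/d)^{1/q}$ of an average of $d$ of those points.

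For a suitable integer $d\le Ck^qA^{-q}m$, this error is at most $1/(2k)$. So a subset of $\mathcal S_l$ with mutual distances larger than $1/k$ has at most $(2n+1)^d\le\e^\ell$ points, where
$$\ell:=Ck^qA^{-q}m\Lambda\ge10\Lambda.$$
Select greedily in a fixed order of the vectors $\sigma$, and complete with zeros. We obtain a $1/k$-net $\{\eta_{l,\iota}:1\le\iota\le\e^\ell\}\subset\mathcal S_l$, in which each $\eta_{l,\iota}$ is a Borel function of $(Y_i)_{i\in I_l}$.

(c) \emph{Fixed directions.} Fix $\theta\in B_E$, and let $U$ be the number of $i\in I_l$ with $|\theta(x_i)|>Am^{-1/q}/(4k)$. Treating these indices and the remaining ones separately, we get
$$\theta(\eta)\le(U/m)^{\frac1r}+\frac1{4k},\qquad\eta\in\mathcal S_l.$$
Thus $\theta(\eta_{l,\iota})>1/(2k)$ implies $U\ge2z$, where $z:=m/(32k^2)$. By \eqref{WK} and \eqref{AL}, we have $\E U\le(4k/A)^qm\le z$, $z\ge1$ and $n\ge2$. So \eqref{BER} yields
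\begin{equation}\label{FD}
\sup_{\theta\in B_E}\PP\Big(\theta(\eta_{l,\iota})>\frac1{2k}\Big)\le2\exp\Big[-\frac{cm}{k^2\Lambda^2}\Big].
\end{equation}

(d) \emph{Directions from earlier blocks.} Let $\beta:=\e^{-(k+1)\ell}$. By \eqref{AL},
$$1\le D\log\frac1\beta\le\frac C{C_4}\cdot\frac m{k^2\Lambda^2}.$$
For $C_4$ large, we therefore have $D\log\frac1\beta\le m/k\le n$, and the right side of \eqref{FD} is at most $\beta^D$. The blocks $I_{l-1}$ and $I_l$ are more than $n$ apart, so Proposition \ref{P1} applies. By a union bound, outside an event of probability $k\e^{k\ell}\beta\le kN^{-10}$,
\begin{equation}\label{ORT}
J(\eta_{1,\iota_1}+\dots+\eta_{l-1,\iota_{l-1}})(\eta_{l,\iota_l})\le\frac1k\qquad\text{for all }l\le k\text{ and all }\iota_1,\dots,\iota_l.
\end{equation}

(e) \emph{Adding the blocks.} Assume \eqref{ORT}, and that $\mathcal N(I_l)\le A$ for all $l$. Let $\sigma$ be supported in $\bigcup_lI_l$ with $|\sigma|=m$, and let $y_l\in\mathcal S_l$ be its normalized block sums. Then $\sum_l\|y_l\|^r\le1$. Choose $\eta_l$ in the $l$-th list with $\|\eta_l-y_l\|\le1/k$, so that $\sum_l\|\eta_l\|^r\le2^r$.

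Summing \eqref{US} and using \eqref{ORT}, we find that $H:=\max_l\|\eta_1+\dots+\eta_l\|$ satisfies $H^r\le rH^{r-1}+C$. Hence $H\le C$, and
$$\Big\|\sum_i\sigma_ix_i\Big\|\le(H+1)Am^{\frac1r}\le CAm^{\frac1r}.$$
This constant does not depend on $k$ or $C_2$. We apply the estimate to both parities and to all $m$. For a suitable $C_3$, we get $\mathcal N([1,2kn])\le C_3A$ outside an event of probability $2kp_j+2k^2nN^{-10}$. This proves \eqref{REC}.
\end{proof}

\section{From the ratio bound to the convergence rate}

We keep the setting of Section 4. Let $\nu$ be the law of $x_0$, and $\nu_N:=\frac1N\sum_{i=1}^N\delta_{x_i}$. The factor $\PP(x_0\ne0)^{1/r}$ in the next estimate will let us treat unbounded processes.

\begin{prp}\label{P2} Assume $(B_r)$, $(P)$ and \eqref{MIX}. For $N\ge2$,
$$\E\big[\MW_1(\nu_N,\nu)\big]\le\PP(x_0\ne0)^{\frac1r}N^{-\frac1q}\exp\big[C\Lambda^{\frac23}\big].$$
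\end{prp}

\begin{proof}
Let $\Phi$ be the set of $1$-Lipschitz functions on $[-1,1]$ which vanish at $0$. Put $m:=N\PP(x_0\ne0)$ and $Z(g):=\sum_{i=1}^N(g(x_i)-\nu(g))$. By Kantorovich duality, we must show that
$$\E\sup_{\phi\in\Phi,\,\|\theta\|\le1}|Z(\phi\circ\theta)|\le m^{\frac1r}\exp\big[C\Lambda^{\frac23}\big].$$
The left side is at most $2m$, so we may assume $m>1$. Let $\nu'$ be $\nu$ conditioned on $\{x\ne0\}$.

(a) \emph{Chaining.} Put $\delta_j:=2^{-j}$, and let $j_*\le C\Lambda$ be the first index with $\delta_{j_*}\le m^{-1/q}$. Then $m\delta_j^q\ge4^{-q}$ for $j\le j_*+1$.

For $1\le j\le j_*$, apply Lemma \ref{L1} to $\BB^*$ and $\nu'$ with parameters $(\delta_j,\delta_j^q)$. Take also a $\delta_j$-net of $\Phi$ in the uniform norm, of cardinality at most $\e^{C/\delta_j}$. Given $(\phi,\theta)$, we obtain approximations $(\phi_j,\theta_j)$ with
$$\|\phi-\phi_j\|_\infty\le\delta_j,\qquad\nu'(|\theta-\theta_j|^q)\le C\delta_j^q.$$
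Set $(\phi_0,\theta_0):=(0,0)$ and $(\phi_{j_*+1},\theta_{j_*+1}):=(\phi,\theta)$. Then $\phi\circ\theta=\sum_{j=1}^{j_*+1}g_j$, where $g_j:=\phi_j\circ\theta_j-\phi_{j-1}\circ\theta_{j-1}$ satisfies
$$|g_j(x)|\le3\delta_j1_{\{x\ne0\}}+|(\theta_j-\theta_{j-1})(x)|.$$
Let $Q:=1+Q_N+m^{-1}\#\{i\le N:x_i\ne0\}$. Since $\|\theta_j-\theta_{j-1}\|^q\le2^q\le Cm\delta_j^q$, we have, for all $(\phi,\theta)$ simultaneously,
\begin{equation}\label{GQ}
\sum_{i=1}^N|g_j(x_i)|^q+N\nu(|g_j|^q)\le CQm\delta_j^q,\qquad j\le j_*+1.
\end{equation}

(b) \emph{Large values.} Let $u_j:=m^{1/r}\delta_j^q\ge cm^{-1/q}$ and $\bar g_j:=g_j1_{\{|g_j|\le u_j\}}$. By \eqref{GQ} and $q\ge2$,
$$|Z(g_j-\bar g_j)|\le CQu_j^{1-q}m\delta_j^q=CQm^{\frac1q}u_j^{2-q}\le CQm^{\frac1r}.$$

(c) \emph{Small values.} The function $\bar g_{j_*+1}$ vanishes at $0$ and is bounded by $m^{-1/q}$. So $|Z(\bar g_{j_*+1})|\le Qm^{1/r}$.

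For $j\le j_*$, the function $\bar g_j$ ranges over a deterministic family of at most $\e^{H_j}$ functions, where $H_j:=C\delta_j^{-q}\Lambda$. Each of them satisfies $N\nu(\bar g_j^2)\le m\,\nu'(|g_j|^q)^{2/q}\le Cm\delta_j^2$. By \eqref{BER} and a union bound,
$$\E\max|Z(\bar g_j)|\le C\Lambda^2\Big(\sqrt{m\delta_j^2H_j}+u_jH_j\Big)\le C\Lambda^3m^{\frac1r},$$
where we used $m\delta_j^{2-q}\le Cm^{2/r}$. It remains to sum over $j$ and to bound $\E Q=2+\E Q_N$ by Theorem \ref{T2}.
\end{proof}

\begin{proof}[Proof of Theorem $\ref{T1}(1)$]
Constants may now also depend on $p$ and $s$. By scaling, assume $M_s(\mu)=1$.

(a) Fix $h\ge\tau$, and sample the underlying stationary Markov process with step $h$. By the Markov property and $(A)$, the left side of \eqref{MIX} is at most $c_0\e^{-\kappa_0jh}\le\e^{-j}$. So the two-sided extension of the sampled chain satisfies \eqref{MIX}. Let $\mu_{N,h}$ be the empirical measure of $N\ge2$ consecutive samples of $X$.

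As in \cite{W}, we use the following inequality from \cite[Section 7]{BL}, valid for laws $\alpha,\alpha'$ on $\mathbb R$ with distribution functions $F,F'$:
$$\W_p(\alpha,\alpha')^p\le p2^{p-1}\int_{\mathbb R}|z|^{p-1}|F(z)-F'(z)|\,\dd z.$$
The integral equals the supremum of $\alpha(\psi)-\alpha'(\psi)$ over locally Lipschitz $\psi$ with $\psi(0)=0$ and $|\psi'(z)|\le|z|^{p-1}$. Define
$$f_0(x):=x1_{\{\|x\|\le1\}},\qquad f_k(x):=2^{-k}x1_{\{2^{k-1}<\|x\|\le2^k\}},\quad k\ge1.$$
For such $\psi$, the functions $\phi_k(z):=2^{-kp}\psi(2^kz)$ belong to $\Phi$, and
$$\psi(\theta(x))=\sum_{k\ge0}2^{kp}\phi_k\big(\theta(f_k(x))\big),\qquad\theta\in\mathbb S.$$
Since $\mu(f_k\ne0)\le2^{-(k-1)s}$ and $s>rp$, Proposition \ref{P2} gives
\begin{equation}\label{SK}
\E^\mu\big[\MW_p(\mu_{N,h},\mu)^p\big]\le C\sum_{k\ge0}2^{kp}\,\E^\mu\big[\MW_1(\mu_{N,h}\circ f_k^{-1},\mu\circ f_k^{-1})\big]\le\Psi(N).
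\end{equation}

(b) For $t\ge2\tau$, take $N:=\lfloor t/\tau\rfloor$ and $h:=t/N$. Then
$$\mu_t=\frac1h\int_0^h\frac1N\sum_{i=0}^{N-1}\delta_{X_{u+ih}}\,\dd u.$$
As $\MW_p(\cdot,\mu)^p$ is convex, \eqref{SK} gives the first estimate after enlarging $C$.

For $h:=\lceil\tau\rceil$, the measure $\tilde\mu_n$ is a convex combination of the empirical measures along the $h$ residue classes modulo $h$. Each class has $\lfloor n/h\rfloor$ or $\lceil n/h\rceil$ elements. So \eqref{SK} gives the second estimate as well.
\end{proof}

\section{Application to SPDEs}

The partially dissipative SPDEs on a Hilbert space studied in \cite[Section 5]{W} are shown there to have invariant measures with all moments finite, and exponential decay of $\|P_t-\mu\|_{L^\infty(\mu)\to L^2(\mu)}$. For them, Theorem \ref{T1} gives $\E^\mu[\MW_p(\mu_t,\mu)^p]\le t^{-1/2+o(1)}$ for every $p\ge1$.

Working on Banach spaces also lets us include point evaluations among the directions. The space $C([0,1])$ has $r_\BB=1$, so it admits no uniform rate. However, any H\"older regularity of the invariant measure restores the exponent $\frac12$.

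\begin{thm}\label{T3} Let $X_t$ be a Markov process on $C([0,1])$ satisfying $(A)$, and let $p\ge1$. Suppose that $\mu(\|\cdot\|_{C^\sigma}^s)<\infty$ for some $\sigma\in(0,1)$ and $s>2p$. Then there is a constant $C$, depending on the process and on $p$, such that
$$\E^\mu\Big[\sup_\theta\W_p(\mu_t^\theta,\mu^\theta)^p\Big]\le t^{-\frac12}\exp\big[C(\log t)^{\frac23}\big],\qquad t\ge2(\tau\vee1),$$
where $\theta$ runs over all signed measures on $[0,1]$ of total variation at most $1$.
\end{thm}

\begin{proof}
Take $b>2/\sigma$, and let $\BB$ be the Sobolev--Slobodeckij space $W^{\sigma/2,b}(0,1)$. It is isomorphic to a closed subspace of a separable $L^b$-space with $b>2$, so it satisfies $(B_2)$ and $(P)$.

The embeddings $C^\sigma\subset\BB\subset C([0,1])$ are continuous. Hence $\mu$ has a finite $s$-th moment in $\BB$, and the measures $\theta$ form a bounded subset of $\BB^*$. By the Lusin--Souslin theorem, $x\mapsto x1_\BB(x)$ is a Borel map from $C([0,1])$ to $\BB$. Almost surely it fixes $X_t$ for almost every $t$. Now apply Theorem \ref{T1}(1) to this function of the process.
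\end{proof}

\begin{exa} Consider the stochastic Allen--Cahn equation
$$\dd X_t=(\partial_z^2X_t+X_t-X_t^3)\,\dd t+\sqrt2\,\dd W_t$$
on $[0,1]$, with Dirichlet boundary conditions and space-time white noise. It is a gradient system, see \cite{DZ}. Its reversible measure $\mu$ has density proportional to $\exp[-\frac14\int_0^1(x(z)^2-1)^2\dd z]$ with respect to the law of the Brownian bridge.

The potential is the sum of a convex and a bounded function. So the Brascamp--Lieb inequality and the Holley--Stroock perturbation argument give a spectral gap, and $(A)$ holds. The density is bounded, so the $C^\sigma$-norm has all moments for $\sigma<\frac12$. Thus Theorem \ref{T3} applies for every $p\ge1$. Up to a subpolynomial factor, one stationary trajectory approximates the laws of all observables $\int_0^1x(z)\,\theta(\dd z)$ simultaneously at the rate which \eqref{WA} gives for an average over directions.
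\end{exa}

\begin{thebibliography}{99}\small

\bibitem{BCL} K. Ball, E. A. Carlen, E. H. Lieb, \emph{Sharp uniform convexity and smoothness inequalities for trace norms,} Invent. Math. 115 (1994), 463--482.

\bibitem{BeL} Y. Benyamini, J. Lindenstrauss, \emph{Geometric Nonlinear Functional Analysis, Vol. 1,} Amer. Math. Soc., 2000.

\bibitem{BL} S. Bobkov, M. Ledoux, \emph{One-dimensional empirical measures, order statistics, and Kantorovich transport distances,} Mem. Amer. Math. Soc. 261 (2019).

\bibitem{Bo} M. T. Boedihardjo, \emph{Sharp bounds for max-sliced Wasserstein distances,} arXiv:2403.00666.

\bibitem{DZ} G. Da Prato, J. Zabczyk, \emph{Ergodicity for Infinite Dimensional Systems,} Cambridge Univ. Press, 1996.

\bibitem{GLSS} A. Garg, Y. T. Lee, Z. Song, N. Srivastava, \emph{A matrix expander Chernoff bound,} Proc. 50th ACM STOC, 2018.

\bibitem{GR} O. Gu\'edon, M. Rudelson, \emph{$L_p$-moments of random vectors via majorizing measures,} Adv. Math. 208 (2007), 798--823.

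\bibitem{HRW} R. Han, C. Rush, J. Wiesel, \emph{Max-sliced Wasserstein concentration and uniform ratio bounds of empirical measures on RKHS,} preprint, 2024.

\bibitem{KS} J. Koml\'os, E. Szemer\'edi, \emph{Topological cliques in graphs II,} Combin. Probab. Comput. 5 (1996), 79--90.

\bibitem{LT} J. Lindenstrauss, L. Tzafriri, \emph{Classical Banach Spaces II,} Springer, 1979.

\bibitem{Ma} J. Matou\v sek, \emph{On embedding expanders into $\ell_p$ spaces,} Israel J. Math. 102 (1997), 189--197.

\bibitem{MP} B. Maurey, G. Pisier, \emph{S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach,} Studia Math. 58 (1976), 45--90.

\bibitem{MN} M. Mendel, A. Naor, \emph{Nonlinear spectral calculus and super-expanders,} Publ. Math. IH\'ES 119 (2014), 1--95.

\bibitem{MPR} F. Merlev\`ede, M. Peligrad, E. Rio, \emph{Bernstein inequality and moderate deviations under strong mixing conditions,} High Dimensional Probability V, IMS Collect. 5 (2009), 273--292.

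\bibitem{Mi} M. Mimura, \emph{Sphere equivalence, Banach expanders, and extrapolation,} arXiv:1310.4737.

\bibitem{NRR} A. Naor, S. Rao, O. Regev, \emph{Concentration of Markov chains with bounded moments,} arXiv:1906.07260.

\bibitem{Oz} N. Ozawa, \emph{A note on non-amenability of $B(\ell_p)$ for $p=1,2$,} Internat. J. Math. 15 (2004), 557--565.

\bibitem{P75} G. Pisier, \emph{Martingales with values in uniformly convex spaces,} Israel J. Math. 20 (1975), 326--350.

\bibitem{P81} G. Pisier, \emph{Remarques sur un r\'esultat non publi\'e de B. Maurey,} S\'eminaire d'Analyse Fonctionnelle 1980--81, \'Ecole Polytechnique, Exp. V.

\bibitem{P10} G. Pisier, \emph{Complex interpolation between Hilbert, Banach and operator spaces,} Mem. Amer. Math. Soc. 208 (2010).

\bibitem{Rao} S. Rao, \emph{Towards a Banach space Chernoff bound for Markov chains via chaining arguments,} arXiv:2508.02955.

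\bibitem{Ray} Y. Raynaud, \emph{On ultrapowers of non commutative $L_p$ spaces,} J. Operator Theory 48 (2002), 41--68.

\bibitem{Ru} M. Rudelson, \emph{Random vectors in the isotropic position,} J. Funct. Anal. 164 (1999), 60--72.

\bibitem{W} F.-Y. Wang, \emph{Dimension-free convergence rate in sliced Wasserstein distance for empirical measures of Markov processes,} arXiv:2607.20150.

\bibitem{Z} T. Zhang, \emph{Covering number bounds of certain regularized linear function classes,} J. Mach. Learn. Res. 2 (2002), 527--550.

\bibitem{SR} \emph{A super-reflexive Banach space whose unit sphere does not uniformly embed into Hilbert space,} arXiv:2612.22918.

\end{thebibliography}
\end{document}
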